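\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Which Point Processes Obey the Decoupling Approximation?\\
A Realizability Approach to Level-Crossing Hazard Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-passage times of neurons with colored noise can be approximated by expressing all correlations of the level crossings through their rate $f$ and their pair correlation $R$. The classical closure of this kind is due to Stratonovich. Schwalger reduced it, in two ad hoc steps, to the local hazard rate $\lambda=f/(1+R_0z)$ with $\dot z=-z/\tau+f$. We ask whether any point process obeys these closures exactly. For $R(t)=R_0e^{-|t|/\tau}$ with $R_0>0$, the local hazard rate is exact at every rate, for a Cox process driven by time-reversed shot noise. In contrast, no point process obeys the Stratonovich closure with this $R$ at any constant positive rate, however low. For $R_0<0$ neither closure is realizable. For a general stationary $R$ that is $C^2$ to the right of zero, with $R(0)>0>R'(0)$, we find a sharp threshold: the largest mean count that the Stratonovich closure admits at constant rate in a window tends, as the window shrinks, to the positive part of $R''(0)/R'(0)^2-1/R(0)$. Finally, we consider all closures with nonzero pair correlation that consist of one analytic nonlinearity and one convolution kernel, continuous up to a jump at zero. Apart from mixed Poisson processes, those realizable at all rates are exactly the one-sided exponential kernels combined with a nonnegative self-decomposable law. These results concern the consistency of the closures, not their accuracy for Gaussian crossings.
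\end{abstract}

\section{Introduction}

An integrate-and-fire neuron fires when its freely evolving membrane potential first crosses a threshold. With colored input noise, the upward crossings form a point process, and the survival probability of the neuron is the probability that this process has no point in an interval. This probability involves correlations of every order. In practice only the rate $f(t)$ and the pair correlation $R(t,s)$ are computed, and the remaining correlations are supplied by a closure. The decoupling approximation of Stratonovich \cite{Str67} is the standard choice, and has been applied to resonant neurons \cite{VSS06} and to recurrent networks \cite{MeeAlb21}.

The resulting survival probability contains nested integrals. To obtain an escape-noise model, Schwalger \cite{Sch21} pulled a slowly varying factor out of one of them and replaced $R(t,s)$ by $R_0(t)e^{-(t-s)/\tau}$ for $s\le t$. The outcome is the local hazard rate
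\begin{equation}\label{eq:local}
\lambda(t)=\frac{f(t)}{1+R_0(t)z(t)},\qquad \dot z=-\frac z\tau+f(t),\qquad z(0)=0.
\end{equation}
He also showed that upcrossings of a doubly low-pass filtered noise may attract each other ($R_0>0$), although the closure had been proposed for ``non-approaching'' points ($R_0=-1$). Because Eq.~\eqref{eq:local} agrees well with simulations, he suggested that the closure applies beyond its original setting. This raises the question that we answer here: \emph{besides the Poisson process, which point processes obey these approximations exactly?}

Questions of this type are called realizability problems. For the Kirkwood closure of liquid-state theory, a realizing process exists at low density for a broad class of pair correlations \cite{AmbSuk91,KLS07,Fro25}. The closure that discards all cumulants beyond the second leads to Gauss--Poisson processes \cite{MilWes72}; see \cite{Ker01} for higher truncations and for the hierarchical closures of cosmology. For random fields, positivity constrains the three- and four-point amplitudes of such closures \cite{SLZ11}. A recent preprint asks when a Hawkes process is a Cox process, and gamma laws appear there as they do here \cite{Haw26}. In that problem, however, the kernel acts on the events and not on their mean rate. We are not aware of a study of realizability for the closures of \cite{Str67} and \cite{Sch21}.

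By analogy with the Kirkwood closure, one might expect the Stratonovich closure to be realizable at low rates, and its further simplification to lose this property. For an attractive exponential pair correlation the opposite is true. After formulating the problem in Sec.~\ref{sec:problem}, we construct processes whose hazard rate is exactly Eq.~\eqref{eq:local}, and exclude repulsive correlations that decay (Sec.~\ref{sec:local}). In Sec.~\ref{sec:sym} we show that the Stratonovich closure with an exponential $R$ fails at every positive constant rate, and we find its threshold in short windows for other pair correlations with a cusp. In Sec.~\ref{sec:all} we classify the stationary one-kernel closures that hold at all rates. Detailed proofs are collected in the Appendix.

\section{Decoupling approximations and the associated realizability problem}
\label{sec:problem}

\subsection{Symmetric and time-ordered closures}

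A point process $\{t_i\}$ is described by its generating functional $L[v]=\av{\prod_i(1+v(t_i))}$. The moment functions $f_n$ and the factorial cumulant functions $g_n$ are the functional derivatives of $L$ and $\ln L$ at $v=0$ \cite{Str67,DVJ03}. We write $f=f_1=g_1$ and $g_2(t,s)=f(t)f(s)R(t,s)$. The number of points in a set $B$ is $N(B)$.

Let $R$ be continuous and symmetric. The Stratonovich closure, which we call \emph{symmetric}, is
\begin{equation}\label{eq:sym}
g_n(t_1,\dots,t_n)=\frac{(n-1)!}{n}\,f(t_1)\cdots f(t_n)\sum_{i=1}^n\prod_{j\ne i}R(t_i,t_j).
\end{equation}
Each term is a star whose center $t_i$ is linked to all other points. The \emph{time-ordered} closure always places the center at the latest point:
\begin{equation}\label{eq:ord}
g_n(t_1,\dots,t_n)=(n-1)!\,f(t_1)\cdots f(t_n)\prod_{j<n}R(t_n,t_j),\qquad t_1<\dots<t_n.
\end{equation}
Both are instances of a \emph{star closure} with kernel $K$ and amplitudes $A_1=1,A_2,A_3,\dots$:
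\begin{equation}\label{eq:star}
g_n(t_1,\dots,t_n)=A_n\,f(t_1)\cdots f(t_n)\sum_{i=1}^n\prod_{j\ne i}K(t_i,t_j).
\end{equation}
We assume that $G(x)=\sum_{n\ge1}A_nx^{n-1}/(n-1)!$ has a positive radius of convergence, and we put $F(q)=G(-q)$ and $K[\nu](t)=\int K(t,s)\nu(s)\,ds$. The two closures above correspond to
\[
\begin{array}{lll}
\text{symmetric:}&K(t,s)=R(t,s),&F(q)=\ln(1+q)/q,\\[2pt]
\text{time-ordered:}&K(t,s)=R(t,s)\one_{s<t},\quad&F(q)=1/(1+q).
\end{array}
\]

\subsection{Realizability and the hazard rate}

A \emph{rate} is a bounded measurable function $f\ge0$ with bounded support. A closure is \emph{realizable at the rate $f$} if some point process has the cumulant functions \eqref{eq:star}. For such a process, summation gives
\begin{equation}\label{eq:L}
L[v]=\exp\int fv\,G\bigl(K[fv]\bigr)\,dt.
\end{equation}
This holds whenever the supremum of $|K|[f|v|]$ over the support of $v$ is smaller than the radius of convergence of $G$, because the cumulant and moment series then converge absolutely.

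If each point $t$ is kept independently with probability $p(t)$, then $L[v]$ becomes $L[pv]$. Such a thinning changes $f$ to $pf$ and leaves $K$, $F$ and $R$ unchanged. Hence realizability at one rate implies realizability at all smaller rates, as for the Kirkwood closure \cite{AmbSuk91,KLS07}.

Thinning also shows that Eq.~\eqref{eq:ord} is the closure behind the local hazard rate. With the time-ordered kernel, Eq.~\eqref{eq:local} reads $\lambda=f/(1+K[f])$. Suppose that this formula is correct for a process and for all its thinnings. The probability that the thinned process is empty is $L[-p]$, so
\[
L[-p]=\exp\Bigl(-\int\frac{pf}{1+K[pf]}\,dt\Bigr),\qquad 0\le p\le1.
\]
This is Eq.~\eqref{eq:L} for the time-ordered closure. Thus the first simplification in \cite{Sch21} amounts to replacing symmetrization by time ordering.

The following facts are proved in Appendix~\ref{app:basic}.

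\begin{lemma}\label{lem:basic}
Consider the symmetric or the time-ordered closure on a compact interval $I$, with $R>0$ on $I\times I$.
\begin{enumerate}
\item[(a)] A realizing process satisfies
\begin{equation}\label{eq:J}
\Bigl\langle\prod_i\eta(t_i)\Bigr\rangle=\exp\int_I f(\eta-1)\,F(u-1)\,dt,\qquad u=1+K[f-f\eta],
\end{equation}
for every bounded $\eta\ge0$ with $\min_Iu>0$.
\item[(b)] Write the term of degree $n\ge1$ in $\eta$ of the exponent in Eq.~\eqref{eq:J} as
\[
\int_{t_1<\dots<t_n}j_n(t_1,\dots,t_n)\prod_if(t_i)\eta(t_i)\,dt_i .
\]
If all $j_n$ are nonnegative, the closure is realized by a Poisson cluster process.
\item[(c)] Suppose that the closure is realizable at a continuous positive rate on $I$. If $B\subset I$ is a finite union of closed intervals, then $K[f\one_B]$ attains its maximum over $I$ on $B$.
\end{enumerate}
\end{lemma}

\section{The local hazard rate as an exact result}
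\label{sec:local}

\subsection{Time-reversed shot noise}

Let $k\ge0$ be a nonincreasing right-continuous function on $(0,\infty)$ with finite moments, and let $d=1-\int k\ge0$. Define a measure $\pi$ by $\pi((x,\infty))=k(x)$. Take a Poisson process $\{(T_j,X_j)\}$ with intensity $\tau^{-1}dT\,\pi(dX)$ and put
\begin{equation}\label{eq:shot}
\Lambda(t)=d+\sum_{T_j>t}X_j\,e^{-(T_j-t)/\tau}.
\end{equation}
Each pulse grows exponentially and then ends abruptly. This is the time reversal of a L\'evy-driven Ornstein--Uhlenbeck process, a well-known model \cite{Wol82,BNS01} that has also been used, in forward time, as the intensity of a Cox process \cite{DasJan03}.

By Campbell's theorem, $\av{\Lambda}=1$. For $n\ge2$ and $t_1<\dots<t_n$, the joint cumulant of $\Lambda(t_1),\dots,\Lambda(t_n)$ is
\begin{equation}\label{eq:campbell}
\int x^n\pi(dx)\int_{t_n}^\infty\prod_{j\le n}e^{-(s-t_j)/\tau}\,\frac{ds}\tau
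=\Bigl(\int_0^\infty x^{n-1}k(x)\,dx\Bigr)\prod_{j<n}e^{-(t_n-t_j)/\tau}.
\end{equation}
The factorial cumulants of a Cox process are the cumulants of its intensity. Therefore the Cox process with intensity $f(t)\Lambda(t)$ realizes, for every $f$, the star closure with
\begin{equation}\label{eq:sd}
K(t,s)=e^{-(t-s)/\tau}\one_{s<t},\qquad F(q)=d+\int_0^\infty e^{-qx}k(x)\,dx.
\end{equation}

\subsection{Attractive correlations}

\begin{theorem}\label{thm:local}
Consider the time-ordered closure on $[0,T]$ with $R(t,s)=R_0(t)e^{-(t-s)/\tau}$ for $s\le t$, where $R_0$ is positive and continuously differentiable.
\begin{enumerate}
\item[(a)] If $R_0$ is constant, the closure is realized at every rate $f$ by the Cox process with intensity $f\Lambda$. Here $d=0$, and the pulses in Eq.~\eqref{eq:shot} have frequency $1/(R_0\tau)$ and exponentially distributed heights of mean $R_0$.
\item[(b)] In general, the closure is realizable at a continuous rate $f$ if, on $[0,T]$,
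\begin{equation}\label{eq:cond}
\tau\dot R_0\le R_0\qquad\text{and}\qquad \tau z\dot R_0\ge-1,
\end{equation}
with $z$ given by Eq.~\eqref{eq:local}.
\item[(c)] If the closure is realizable at a continuous rate that is positive on $(0,T)$, then $\tau\dot R_0\le R_0$.
\end{enumerate}
For every realizing process, the hazard rate of the first point is exactly Eq.~\eqref{eq:local}.
\end{theorem}

Part (a) is Eq.~\eqref{eq:sd} with $k(x)=e^{-x/R_0}/R_0$, which gives $F(q)=1/(1+R_0q)$. The last assertion is Eq.~\eqref{eq:J} with $\eta=\one_{(t,T]}$. Parts (b) and (c) are proved in Appendix~\ref{app:local}.

The second inequality in \eqref{eq:cond} holds for all sufficiently low rates. Thus a profile $R_0(t)$ as in the theorem is realizable at some positive continuous rate if and only if $R_0(t)e^{-t/\tau}$ is nonincreasing. In case (a), the factor $1/(1+R_0z)$ has a direct meaning: it is the conditional mean of the hidden gain $\Lambda(t)$, given that no event has occurred since time $0$.

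\subsection{Repulsive correlations}

Repulsion is much more restrictive (Appendix~\ref{app:rep}).

\begin{proposition}\label{prop:rep}
Suppose that the symmetric or the time-ordered closure is realizable at a rate that is positive on an open interval $I$. If $R(t_0,t_0)<0$ for some $t_0\in I$, then there is an integer $m\ge1$ such that $R(t,t_0)=-1/m$ for all $t\ge t_0$ in $I$.
\end{proposition}

In particular, non-approaching points, for which $R(t,t)\equiv-1$, obey Eq.~\eqref{eq:sym} only if $R\equiv-1$ on $I\times I$. In that case there is at most one point in $I$.

\section{The Stratonovich closure at low rates}
\label{sec:sym}

We now turn to the symmetric closure with a stationary pair correlation $R(t,s)=R(|t-s|)$. Derivatives of $R$ at zero are taken from the right. Let $n_c(T)$ be the supremum of the mean counts $fT$ over all constant rates $f\ge0$ on $[0,T]$ at which the closure is realizable.

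\begin{theorem}\label{thm:sym}
Let $R$ be $C^2$ on some interval $[0,T_0]$, with $R(0)>0$, and not constant on any right neighborhood of zero.
\begin{enumerate}
\item[(a)] Suppose that $\ln R$ is concave on a right neighborhood of zero, or that $R'(0)\ge0$. Then the symmetric closure is not realizable at any rate that is bounded away from zero on some interval. This applies in particular to $R(t)=R_0e^{-t/\tau}$.
\item[(b)] If $R'(0)<0$, then
\begin{equation}\label{eq:nc}
\lim_{T\to0}n_c(T)=\max\Bigl\{0,\ \frac{R''(0)}{R'(0)^2}-\frac1{R(0)}\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

For a finite mixture $R(t)=R_0\av{e^{-\alpha t}}$ of decaying exponentials, the limit \eqref{eq:nc} equals $\operatorname{Var}(\alpha)/(R_0\av\alpha^2)$. Two distinct time scales are therefore enough for a realizing process to exist in short windows. A single exponential lies exactly on the boundary.

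The failure for the exponential is not detected by the usual tests. All moment functions $f_n$ are positive, and the pair $(f,R)$ is realizable by Theorem~\ref{thm:local}. The mechanism is roughly as follows. The probability of a configuration contains stars centered at its points, with positive weight, and stars centered at unoccupied times, with negative weight. We tilt the process until a single very large star dominates, and remove some of the points in a narrow region around its center. The negative weight then prevails. The proof is given in Appendix~\ref{app:sym}.

These results settle the stationary case of \cite{Sch21}, where the threshold $b$ is constant. There the zero-lag correlation of the upcrossings was found to be
\begin{equation}\label{eq:R0}
R_0=\frac{3\sqrt3-\pi}{9}\,\frac{1+\gamma\tau_y}{\sqrt{\gamma\tau_y}}\,e^{b^2/(2\sigma_x^2)}-1,
\end{equation}
with leak rate $\gamma$, noise correlation time $\tau_y$ and voltage variance $\sigma_x^2$. Theorems~\ref{thm:local}(a) and~\ref{thm:sym}(a) and Proposition~\ref{prop:rep} give the following.

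\begin{corollary}
Let $R(t)=R_0e^{-|t|/\tau}$ with $0<\tau<\infty$, and let the rate be a positive constant on an interval. The time-ordered closure is realizable if and only if $R_0\ge0$. The symmetric closure is realizable if and only if $R_0=0$.
\end{corollary}

When Eq.~\eqref{eq:R0} changes sign, the critical height $b_{\rm crit}$ of \cite{Sch21} is thus also the height above which the local hazard rate comes from a realizable closure.

\section{Closures that hold at all rates}
\label{sec:all}

A map from input noise to escape noise is meant to work for arbitrary stimuli. It is therefore natural to ask which star closures remain consistent however the rate is modulated.

\begin{theorem}\label{thm:all}
Let $K(t,s)=K(t-s)$, where $K$ is continuous on $\mathbb R\setminus\{0\}$ and has finite limits $K_\pm=K(0\pm)$. Let $F$ be analytic at zero with $F(0)=1$, and suppose that $R(t)=A_2[K(t)+K(-t)]$ is not identically zero. The star closure is realizable at every rate if and only if one of the following holds.
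\begin{enumerate}
\item[(i)] $K$ is constant on each half-line, and $x\int_0^1G\bigl(x[\theta K_++(1-\theta)K_-]\bigr)d\theta$ is, near $x=0$, the cumulant generating function of a random variable $\Lambda\ge0$. The process is then Poisson with the frozen random rate $\Lambda f$.
\item[(ii)] After a rescaling $(F,K)\to(F(\kappa\,\cdot),K/\kappa)$ with $\kappa\neq0$, and possibly a reversal of time, $K$ and $F$ have the form \eqref{eq:sd} (for small $q\ge0$), with $d\ge0$ and $k\ge0$ nonincreasing. The process is then the Cox process driven by Eq.~\eqref{eq:shot}, or by its time reversal.
\end{enumerate}
\end{theorem}

The functions $F$ in (ii) are the derivatives of the Laplace exponents of nonnegative self-decomposable laws. The proof (Appendix~\ref{app:all}) needs no sign, monotonicity or differentiability assumption on $K$.

\begin{corollary}
Let $R\not\equiv0$ be continuous and stationary. The symmetric closure is realizable at every rate if and only if $R$ is a positive constant. The time-ordered closure is realizable at every rate if and only if $R(t)=R_0e^{-|t|/\tau}$ with $R_0>0$ and $0<\tau\le\infty$.
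\end{corollary}

Indeed, the form of $R$ follows from the theorem, and $R(0)>0$ is shown in its proof. For constant $R$, both closures are realized by a frozen gamma-distributed gain.

\section{Discussion}

We have examined the decoupling approximations of level-crossing theory as models in their own right. The two simplifications that lead to Eq.~\eqref{eq:local}, namely time ordering and an exponential kernel, were introduced for numerical efficiency. Within the class of Theorem~\ref{thm:all}, both are necessary if a closure with decaying correlations is to hold at all rates. The choice $F(q)=1/(1+R_0q)$ then selects the gamma law for the hidden gain. Other self-decomposable laws give consistent hazard rates $\lambda=fF(z)$ with the same single auxiliary variable.

For attractive exponential correlations, time-reversal symmetry can be restored without losing consistency. Add two independent copies of the shot noise in Theorem~\ref{thm:local}(a), each with half the pulse frequency, and reverse one of them in time. By Eq.~\eqref{eq:campbell}, the resulting closure averages the center of the star over the earliest and the latest point. It differs from Eq.~\eqref{eq:sym} only in that the interior points are excluded as centers.

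Our results do not say that Gaussian upcrossings obey any of these closures, and they do not bound the error of the resulting interval densities. In particular, for $R_0<0$, Eq.~\eqref{eq:local} still defines an escape-noise neuron as long as $1+R_0z>0$. What fails in that case is the existence of an underlying crossing process with the assumed correlations. We have also not determined $n_c(T)$ for long windows when it is positive, or whether the second inequality in \eqref{eq:cond} can be weakened. A further question is the analogue of Theorem~\ref{thm:all} for several auxiliary variables.

\appendix

\section{Generating functionals and the time-ordered closure}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

Put $q=K[f]\ge0$. For both closures, $F(u-1)$ is analytic for $\operatorname{Re}u>0$.

(a) First let $0\le\eta\le1$, and replace $\eta$ by $1+\theta(\eta-1)$. Both sides of Eq.~\eqref{eq:J} are analytic for $\theta\in(0,1]$. They agree for small $\theta$ by Eq.~\eqref{eq:L}, and hence at $\theta=1$. For general $\eta$, replace $\eta$ by $\theta\eta$. The left side is a power series in $\theta$ with nonnegative coefficients. The right side is analytic in a disc of radius larger than one, because $\max_IK[f\eta]/(1+q)<1$. The two sides agree for small $\theta>0$, so the series converges at $\theta=1$ to the stated value.

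(b) Since $\max_Iq/(1+q)<1$, the expansion converges absolutely for $\|\eta\|_\infty\le1+\epsilon$ with some $\epsilon>0$. The exponent vanishes at $\eta=1$. It therefore equals $\int(\prod_i\eta(t_i)-1)\,d\mu$, where $\mu$ is the finite positive measure on nonempty finite configurations with densities $j_n\prod_if(t_i)$. Superposing the configurations of a Poisson process with intensity $\mu$ gives this generating functional near $\eta=1$, and hence the prescribed cumulants.

(c) Let $X=K[f\one_B]$ and let $I'\subset I$ be an interval disjoint from $B$. By Eq.~\eqref{eq:L}, $\av{(1+\theta)^{N(B)}}$ is finite for $0\le\theta<1/\max_BX$. Since $N(I')$ has all moments, H\"older's inequality shows that $\av{N(I')(1+\theta)^{N(B)}}$ is finite in the same range. Differentiating Eq.~\eqref{eq:L} in the direction $\one_{I'}$ gives the power series of this expectation:
\[
L[\theta\one_B]\Bigl\{\int_{I'}fG(\theta X)\,dt+\theta\int_BfG'(\theta X)K[f\one_{I'}]\,dt\Bigr\}.
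\]
All series here have nonnegative coefficients, so the series of $\int_{I'}fG(\theta X)\,dt$ converges in that range. As $G$ has radius of convergence one and $X$ is continuous, $X\le\max_BX$ on $I'$. \qed

\subsection{Proof of Theorem~\ref{thm:local}(b) and (c)}
\label{app:local}

(b) Put $a=1/R_0$ and $w(t)=e^{-t/\tau}/(a+z)$, so that $R(t,s)/(1+q(t))=w(t)e^{s/\tau}$ and $\lambda=af/(a+z)$. Expanding $f(\eta-1)/(1+q-K[f\eta])$ as a geometric series gives
\[
j_n=(n-1)!\,e^{(t_1+\dots+t_n)/\tau}B_n(t_n),\qquad B_n(t)=a(t)w(t)^n-n\int_t^T\lambda w^n\,ds .
\]
From $\dot z=f-z/\tau$ we obtain $\dot w/w=-(\dot a+a/\tau+f)/(a+z)$. The terms containing $f$ cancel in the derivative of $B_n$:
\[
\dot B_n=w^n\Bigl[\dot a-n\,\frac{a(\dot a+a/\tau)}{a+z}\Bigr].
\]
The first inequality in \eqref{eq:cond} means $\dot a+a/\tau\ge0$, so the bracket is largest for $n=1$. There it equals $(z\dot a-a^2/\tau)/(a+z)$, which is nonpositive by the second inequality. Hence $B_n(t)\ge B_n(T)>0$, and Lemma~\ref{lem:basic}(b) applies.

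(c) For $0<s<t<T$, apply Lemma~\ref{lem:basic}(c) with $I=[s-\epsilon,t]$ and $B=[s-\epsilon,s]$. Dividing by $\int_Bf$ and letting $\epsilon\to0$ gives $R(t,s)\le R(s,s)$. Thus $R_0(t)e^{-t/\tau}$ is nonincreasing. \qed

\subsection{Proof of Proposition~\ref{prop:rep}}
\label{app:rep}

For ordered arguments, the functions $f_n/\prod_if(t_i)$ are polynomials in the values $R(t_i,t_j)$. They are nonnegative almost everywhere, and by continuity also at coinciding arguments. Let $a_n$ be the value with $n$ arguments at $t_0$. Let $b_n$ be the value with $n$ arguments at $t_0$ and one more at $t>t_0$. Put $R_0=R(t_0,t_0)$, $m=-1/R_0>0$ and $r=R(t,t_0)$.

The relation between moments and cumulants gives
\[
\sum_na_n\frac{x^n}{n!}=\exp\sum_{n\ge1}\frac{R_0^{n-1}x^n}{n}=\Bigl(1+\frac xm\Bigr)^m .
\]
These coefficients are all nonnegative only if $m$ is an integer. Separating the cumulant that contains $t$, we also find
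\[
\sum_nb_n\frac{x^n}{n!}=\Bigl(1+\frac xm\Bigr)^m\times
\begin{cases}(1-rx)^{-1}&\text{(time-ordered)},\\ G(rx)+rx\,G'(R_0x)&\text{(symmetric)},\end{cases}
\]
where $G(x)=-\ln(1-x)/x$ in the second line.

Suppose that $r<0$ and $r\ne R_0$. The first function has a pole at $1/r$. The second has a logarithmic branch point at the nearer of $1/r$ and $1/R_0$. Both therefore have a finite radius of convergence, and both are analytic along the positive axis. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Hence $r\in\{R_0\}\cup[0,\infty)$ for every $t>t_0$. Continuity in $t$ gives $r=R_0$. \qed

\section{The symmetric closure: proof of Theorem~\ref{thm:sym}}
\label{app:sym}

We extend $R$ to an even function and put $R_0=R(0)$. By thinning, it suffices in part (a) to exclude constant positive rates on short intervals.

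\subsection{Pair correlations with $R'(0)\ge0$}

Suppose that the closure is realizable on a short interval. Apply Lemma~\ref{lem:basic}(c), first with $B$ shrinking to one point, and then with two intervals of equal length shrinking to points at distance $2h$. For all small $h>0$ this gives
\[
R(h)\le R_0,\qquad 2R(h)\le R_0+R(2h).
\]
Consequently
\[
0\le\frac{R_0-R(h)}h\le\frac{R_0-R(2^{-n}h)}{2^{-n}h}\longrightarrow-R'(0)\qquad(n\to\infty).
\]
If $R'(0)\ge0$, then $R$ is constant near zero, contrary to the assumption.

From now on $\kappa=-2R'(0)>0$. In the sense of distributions, the second derivative of $R$ near zero is a bounded function minus a point mass $\kappa$ at the origin.

\subsection{A necessary condition}

Let $\delta$ be so small that $R$ is $C^2$, $R>0$ and $R'<0$ on $[0,2\delta]$. We shall prove that realizability at a constant rate $f>0$ on $I=[-\delta,\delta]$ implies
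\begin{equation}\label{eq:nec}
2f\int_0^\delta R\,dt\ \int_0^\delta\frac{R'^2}R\,dt\ \le\ \int_0^\delta R\,(\ln R)''\,dt .
\end{equation}
If $\ln R$ is concave, this is impossible, which completes part (a). Putting $T=2\delta\to0$ gives the upper bound in Eq.~\eqref{eq:nc}.

\paragraph{A critical tilt.}
Let $E(s)=\int_IR(s-t)\,dt$, $c=1/E(0)$ and $u_0=1-cE$. Since $E'(s)=R(\delta+s)-R(\delta-s)$, the function $u_0$ is bounded below on $I$ by a positive multiple of $s^2$, and
\[
u_0(s)=\tfrac12\omega s^2+o(s^2),\qquad\omega=-2cR'(\delta)>0 .
\]
Introduce the bounded odd function $\zeta=-R'/R$ and the constants
\[
Q=(f+c)E(0),\qquad\Sigma=(f+c)\int_IR\zeta^2\,dt .
\]
Because $\omega-\kappa c=-2c\int_0^\delta R''$, we have
\[
\Delta:=\omega+\Sigma-\kappa c=2f\int_0^\delta\frac{R'^2}R\,dt-2c\int_0^\delta R\,(\ln R)''\,dt .
\]
Thus Eq.~\eqref{eq:nec} states that $\Delta\le0$. Suppose instead that $\Delta>0$. Choose $0<\epsilon<\min(f,\Delta/\kappa)$ and put
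\[
W(\xi)=\frac{c+\epsilon}6\,(1-\xi^2)_+^3,\qquad U(\xi)=\tfrac12\omega\xi^2+\kappa W(\xi).
\]
The function $W$ is $C^2$ and satisfies $W''\ge W''(0)=-c-\epsilon$. Moreover $U>0$ everywhere. For small $h>0$ and small real $x,y$, define on $I$
\[
\nu_h(t)=f+c+W''(t/h)>0,\qquad\nu=\nu_h\,e^{h^2x+hy\zeta},\qquad u=1+K[f-\nu].
\]

\paragraph{The scaling limit.}
Two integrations by parts give $K[W''(\cdot/h)](s)=-\kappa h^2W(s/h)+O(h^3)$, uniformly on $I$. Expanding the exponential in $\nu$, we obtain
\[
u(s)=u_0(s)+\kappa h^2W(s/h)-hy\,K[\nu_h\zeta](s)-h^2K\bigl[\nu_h(x+\tfrac12y^2\zeta^2)\bigr](s)+O(h^3).
\]
The function $K[\nu_h\zeta]$ is odd. Its derivative $\int_IR'(s-t)\nu_h(t)\zeta(t)\,dt$ is uniformly bounded and tends to $\Sigma$ as $(s,h)\to(0,0)$. Therefore, for fixed $\xi$,
\begin{equation}\label{eq:Ulim}
h^{-2}u(h\xi)\longrightarrow U_{x,y}(\xi):=U(\xi)-Qx-\Sigma\bigl(y\xi+\tfrac12y^2\bigr).
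\end{equation}
The sum of the first two terms of $u$ is at least a positive multiple of $h^2+s^2$. The other terms are $O\bigl((|x|+|y|+h)(h^2+s^2)\bigr)$. Hence there is a constant $c_0>0$ such that
\begin{equation}\label{eq:ulow}
u(s)\ge c_0(h^2+s^2)\qquad\text{on }I
\end{equation}
for all small $h$ and all $(x,y)$ in a fixed neighborhood of the origin.

We may thus use Eq.~\eqref{eq:J} with $\eta=\nu/f$. Its exponent is $C_h(x,y)=\int_I(\nu-f)F(u-1)\,ds$, where $F(u-1)=\ln u/(u-1)$. By Eq.~\eqref{eq:ulow}, $F(u-1)=O(1+|\ln|s||)$. So $C_h(x,y)$ tends to the finite constant $C_*=c\int_IF(u_0-1)\,ds$, which does not depend on $(x,y)$. Furthermore,
\[
\partial_xC_h=h^2\int_I\nu F(u-1)\,ds-h^2\int_I(\nu-f)F'(u-1)K[\nu]\,ds .
\]
The first term is $O(h^2)$. In the second, $-uF'(u-1)$ is bounded and tends to one as $u\to0$. Substitute $s=h\xi$. Equations \eqref{eq:Ulim} and \eqref{eq:ulow} and dominated convergence give
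\begin{equation}\label{eq:limit}
h^{-1}\partial_xe^{C_h(x,y)}\longrightarrow Qe^{C_*}\int_{\mathbb R}\frac{c+W''(\xi)}{U_{x,y}(\xi)}\,d\xi .
\end{equation}

\paragraph{A negative probability.}
For the realizing process, let $M=h^2N(I)$ and $D=h\sum_i\zeta(t_i)$. The left side of Eq.~\eqref{eq:limit} equals
\[
h^{-1}\Bigl\langle M\,e^{xM+yD}\prod_i\frac{\nu_h(t_i)}f\Bigr\rangle .
\]
This is the Laplace transform of a positive measure in $(M,D)$. The transforms converge in a neighborhood of the origin, so the measures have uniformly bounded exponential moments. A subsequence therefore converges weakly, and the right side of Eq.~\eqref{eq:limit} is the Laplace transform of a positive measure.

On the other hand, write $1/U_{x,y}=\int_0^\infty e^{-mU_{x,y}}dm$, and note that $e^{m\Sigma(y\xi+y^2/2)}$ is the moment generating function of a Gaussian. The integral in Eq.~\eqref{eq:limit} becomes $\iint e^{xQm+yD}p(m,D)\,dm\,dD$ over $m>0$ and $D\in\mathbb R$, where
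\[
p(m,D)=\int_{\mathbb R}\bigl(c+W''(\xi)\bigr)\,e^{-mU(\xi)}\,\frac{e^{-(D-m\Sigma\xi)^2/(2m\Sigma)}}{\sqrt{2\pi m\Sigma}}\,d\xi .
\]
These integrals converge absolutely, since $U_{x,y}\ge c_0(1+\xi^2)$. By uniqueness of Laplace transforms, the continuous function $p$ is nonnegative. At $D=0$ this means
\[
\int_{\mathbb R}\bigl(c+W''(\xi)\bigr)e^{-mV(\xi)}\,d\xi\ge0\quad\text{for all }m>0,\qquad V=U+\tfrac12\Sigma\xi^2 .
\]
However, $V$ is even and $V''=\omega+\Sigma+\kappa W''\ge\Delta-\kappa\epsilon>0$. As $m\to\infty$, the normalized weight $e^{-mV}$ concentrates at $\xi=0$, where $c+W''=-\epsilon<0$. This contradiction proves Eq.~\eqref{eq:nec}.

\subsection{The matching sufficient condition}

Fix $\bar n$ with $0<\bar n<R''(0)/R'(0)^2-1/R_0$, and let $f=\bar n/T$ on $[0,T]$. We show that the closure is realizable for all small $T$.

Put $q=K[f]$ and use $F(q)=\int_0^1(1+\sigma q)^{-1}d\sigma$. The coefficients in Lemma~\ref{lem:basic}(b) are
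\begin{equation}\label{eq:jn}
j_n=(n-1)!\int_0^1\sigma^{n-1}\Bigl[\frac1{R_0}\sum_{i=1}^nP(t_i)-n\int_0^T\frac{\sigma fP}{1+\sigma q}\,ds\Bigr]d\sigma,
\qquad P(s)=\prod_{i=1}^n\frac{R(s-t_i)}{1+\sigma q(s)} .
\end{equation}
We may take $0<t_i<T$. We have $q'(s)=f[R(s)-R(T-s)]$ and $q''=-\kappa f+e$, where $e(s)=f\int_0^TR''(|s-t|)\,dt$. Let $\ell=\ln P$, and let $\Gamma$ be the minimum of $(\ln R)''$ on $[0,T]$. Discarding the nonnegative term $n[\sigma q'/(1+\sigma q)]^2$, we obtain, as measures,
\begin{equation}\label{eq:ell}
\ell''\ge-\frac\kappa{R_0}\sum_i\delta_{t_i}+\frac{n\kappa\sigma f}{1+\sigma q}+n\Bigl(\Gamma-\frac{\sigma e}{1+\sigma q}\Bigr).
\end{equation}

As $T\to0$, the following limits hold uniformly in $s$, $\sigma$, $n$ and the points $t_i$:
\[
\Gamma-\frac{\sigma e}{1+\sigma q}\to\frac{R''(0)}{R_0(1+\sigma\bar nR_0)}-\frac{R'(0)^2}{R_0^2},
\qquad
\frac{\ell'(T)}n,\ -\frac{\ell'(0)}n\to\frac{R'(0)}{R_0(1+\sigma\bar nR_0)} .
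\]
The first limit is positive for all $\sigma\in[0,1]$ by the choice of $\bar n$, and the second is negative. For small $T$, the last term of Eq.~\eqref{eq:ell} is therefore positive, and
\[
\int_0^TP\,d\ell'=\bigl[P\ell'\bigr]_0^T-\int_0^TP\ell'^2\,ds\le0 .
\]
Integrating Eq.~\eqref{eq:ell} against $P$ now shows that the bracket in Eq.~\eqref{eq:jn} is nonnegative. Lemma~\ref{lem:basic}(b) gives $n_c(T)\ge\bar n$, which completes the proof of Eq.~\eqref{eq:nc}. \qed

\section{Closures at all rates: proof of Theorem~\ref{thm:all}}
\label{app:all}

Condition (ii) is sufficient by Eq.~\eqref{eq:campbell}; the moments of $k$ are finite because $F$ is analytic at zero. Under (i), put $V(t)=\int_{-\infty}^tfv$ and $x=V(\infty)$. Then $K[fv]=K_+V+K_-(x-V)$, and the exponent in Eq.~\eqref{eq:L} is an integral with respect to $dV$. It equals the function of $x$ given in (i), so $L[v]=\av{\exp(\Lambda\int fv)}$, as claimed. In the rest of this appendix we assume realizability at every rate.

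\subsection{The high-rate limit}

Fix distinct times $t_1,\dots,t_n$. Take $f=\epsilon^{-2}$ on the intervals $I_i=[t_i,t_i+\epsilon]$ and $f=0$ elsewhere. Insert $v=e^{\epsilon x_i}-1$ on $I_i$ into Eq.~\eqref{eq:L}. As $\epsilon\to0$, the joint moment generating function of the variables $\epsilon N(I_i)$ converges in a neighborhood of $x=0$. By the continuity theorem, there are random variables $\Lambda_i\ge0$ such that, for small $x$,
\begin{equation}\label{eq:C}
\ln\av{e^{\sum_ix_i\Lambda_i}}=\sum_ix_i\int_0^1G\bigl(\theta Y(t_i+)+(1-\theta)Y(t_i-)\bigr)d\theta,
\qquad Y(t)=\sum_jx_jK(t-t_j).
\end{equation}
Each $\Lambda_i$ has the same law as a fixed variable $\Lambda$, with variance $A_2(K_++K_-)$. The covariances are $R(t_i-t_j)$. Since $R\not\equiv0$, it follows that
\begin{equation}\label{eq:cov}
|R(t)|\le A_2(K_++K_-),\qquad A_2(K_++K_-)>0 .
\end{equation}

\subsection{An inequality from positivity}

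For a random variable $Z$ let $\rho_Z(y)=-\ln|\av{e^{iyZ}}|$. We use the classical fact that a bounded analytic function $\varphi\not\equiv0$ on the upper half-plane satisfies $\int\ln|\varphi(y)|\,(1+y^2)^{-1}dy>-\infty$ \cite[Sec.~II.4]{Gar07}. It applies to the characteristic function of $\Lambda$ because $\Lambda\ge0$. As $\Lambda$ has finite positive variance, $Z=\Lambda$ satisfies
\begin{equation}\label{eq:logint}
0<\int_{\mathbb R}\frac{\rho_Z(y)}{y^2}\,dy<\infty .
\end{equation}
For any $Z$ with this property, define
\[
J(y)=\frac1\pi\int_{\mathbb R}\frac{\rho_Z(sy)}{1+s^2}\,ds=\frac{|y|}\pi\int_{\mathbb R}\frac{\rho_Z(s)}{y^2+s^2}\,ds .
\]
The function $J$ is even, vanishes only at zero, and satisfies $|J'(y)|\le\pi^{-1}\int\rho_Z(s)(y^2+s^2)^{-1}ds$ for $y\ne0$. Hence $J$ is Lipschitz, and $J'(y)\to0$ as $|y|\to\infty$.

\begin{lemma}\label{lem:J}
Let $Z$ satisfy Eq.~\eqref{eq:logint}, and let $\psi(x)=\ln\av{e^{xZ}}$ be finite near zero. Let $p_j,y_j$ be finitely many real numbers. If $s\mapsto\sum_jp_j\psi(sy_j)$ is, near zero, the cumulant generating function of a random variable $\tilde Z$, then $\sum_jp_jJ(y_j)\ge0$.
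\end{lemma}

\begin{proof}
The moment generating functions are analytic in a common strip around the imaginary axis. Outside the discrete set of their zeros, $\ln|\langle e^{s\tilde Z}\rangle|-\sum_jp_j\ln|\av{e^{sy_jZ}}|$ is harmonic. It vanishes near $s=0$, and hence everywhere. On the imaginary axis this gives $\sum_jp_j\rho_Z(sy_j)=\rho_{\tilde Z}(s)\ge0$ for almost every real $s$. Integrate against $1/(1+s^2)$.
\end{proof}

\subsection{Kernels without a jump}

Let $K_+=K_-$. By Eq.~\eqref{eq:cov} we can rescale this value to one. Equation~\eqref{eq:C} with $n=1$ gives $\psi(x):=\ln\av{e^{x\Lambda}}=xG(x)$.

Take two times at distance $t>0$ and put $a=K(t)$, $b=K(-t)$. By Eq.~\eqref{eq:cov}, $|a+b|\le2$. So either $a=b=\pm1$ or $ab<1$. In the second case, $y_1=x_1+bx_2$ and $y_2=x_2+ax_1$ can be prescribed freely. For nonzero $y_i$, the right side of Eq.~\eqref{eq:C} along the ray $sx$ is $\sum_i(x_i/y_i)\psi(sy_i)$. Lemma~\ref{lem:J} with $Z=\Lambda$ yields
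\[
\Bigl(1-\frac{by_2}{y_1}\Bigr)J(y_1)+\Bigl(1-\frac{ay_1}{y_2}\Bigr)J(y_2)\ge0 .
\]
Set $y_2=1$ and let $y_1\to\pm\infty$. Since $J(y_1)=o(|y_1|)$, we get $a=0$. Likewise $b=0$. Thus $K$ takes only the values $0$ and $\pm1$, and by continuity $K\equiv1$. This is case (i).

\subsection{Kernels with a jump}

Let $K_+\ne K_-$. By Eq.~\eqref{eq:cov}, $|K_+|\ne|K_-|$. Reversing time if necessary and rescaling, we may assume that $r=K_-/K_+$ satisfies $|r|<1$ and that $K_+-K_-=1$. With $\psi(x)=\int_0^xG$, the right side of Eq.~\eqref{eq:C} is then
\begin{equation}\label{eq:tele}
\sum_i\bigl[\psi(Y(t_i+))-\psi(Y(t_i-))\bigr].
\end{equation}
In particular, $\ln\av{e^{x\Lambda}}=\psi(K_+x)-\psi(K_-x)$.

Let $Z=K_+^{-1}\sum_{j\ge0}r^j\Lambda^{(j)}$, with independent copies $\Lambda^{(j)}$ of $\Lambda$. Its cumulant generating function telescopes to $\psi$. It satisfies Eq.~\eqref{eq:logint} because $\rho_Z(y)=\sum_j\rho_\Lambda(r^jy/K_+)$ and $\sum_j|r|^j<\infty$. Lemma~\ref{lem:J} therefore gives
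\begin{equation}\label{eq:key}
\sum_i\bigl[J(Y(t_i+))-J(Y(t_i-))\bigr]\ge0
\end{equation}
for all distinct times $t_i$ and all real weights $x_i$.

\paragraph{Three times determine the kernel.}
For small $h>0$ define
\[
\theta_h=\frac{K(h)-K_-}{K_+-K(-h)},\qquad H_h(t)=K(t)-\theta_hK(t-h).
\]
Then $\theta_h\to1$. The choice of $\theta_h$ ensures that $H_h(0-)=H_h(h+)=:d_h$, and $d_h\to0$. Moreover, $H_h(0+)=d_h+1$ and $H_h(h-)=d_h+\theta_h$. We claim that for any $T,\epsilon>0$ and all sufficiently small $h$,
\begin{equation}\label{eq:claim}
|H_h(t)|\le\epsilon\,|1-\theta_h|\qquad\text{for }t\in[-T,T]\setminus[0,h].
\end{equation}

Suppose that this fails at points $t=t_h$ along a sequence $h\to0$, and put $X=-K_+/H_h(t)$. Then $X(1-\theta_h)$ is bounded. Also $|X|\to\infty$, because $K$ is uniformly continuous on bounded parts of each half-line. Place the weights $X$, $-\theta_hX$ and $1$ at the times $0$, $h$ and $t$, so that $Y(s)=XH_h(s)+K(s-t)$. We have $Y(t+)=0$ and $Y(t-)=-1$. Equation~\eqref{eq:key} becomes
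\[
J(1)\le\bigl[J(Y(0+))-J(Y(h-))\bigr]+\bigl[J(Y(h+))-J(Y(0-))\bigr].
\]
The arguments in the second bracket differ by $K(h-t)-K(-t)\to0$. That bracket tends to zero because $J$ is Lipschitz. The arguments in the first bracket tend to infinity in modulus and differ by the bounded amount $X(1-\theta_h)+o(1)$. That bracket tends to zero because $J'$ vanishes at infinity. Since $J(1)>0$, this is a contradiction, and Eq.~\eqref{eq:claim} follows.

Equation~\eqref{eq:claim} says that $K(t)-K(t-h)=-(1-\theta_h)[K(t-h)+o(1)]$, uniformly on compact sets that do not contain zero. Summing over a grid of step $h$ in an interval $[a,b]\not\ni0$ gives
\[
K(b)-K(a)+o(1)=-\frac{1-\theta_h}h\Bigl[\int_a^bK\,dt+o(1)\Bigr].
\]
Choosing an interval with $\int_a^bK\ne0$ shows that $(1-\theta_h)/h$ has a finite limit $\alpha$. Using arbitrary intervals, we then find $K'=-\alpha K$ on both half-lines. Thus $K(t)=K_\pm e^{-\alpha t}$ for $\pm t>0$. By Eq.~\eqref{eq:cov}, $K_+e^{-\alpha t}+K_-e^{\alpha t}$ is bounded for $t>0$. Hence either $\alpha=0$, which is case (i) by Eq.~\eqref{eq:C}, or $\alpha=1/\tau>0$ with $K_-=0$ and $K_+=1$.

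\paragraph{Two times determine the nonlinearity.}
In the last case, $\psi$ is the cumulant generating function of $\Lambda$. Place the weights $s$ and $-e^{-t/\tau}s$ at the times $0$ and $t>0$. Equation~\eqref{eq:tele} shows that $\psi(s)-\psi(e^{-t/\tau}s)$ is a cumulant generating function. So for every $\beta\in(0,1)$, $\Lambda$ is distributed as $\beta\Lambda$ plus an independent variable; that is, $\Lambda$ is self-decomposable. A nonnegative self-decomposable variable satisfies
\[
-\ln\av{e^{-q\Lambda}}=d\,q+\int_0^\infty(1-e^{-qx})\frac{k(x)}x\,dx,\qquad q\ge0,
\]
with $d\ge0$ and $k\ge0$ nonincreasing \cite[Cor.~15.11 and Thm.~24.11]{Sat99}. For small $q$ the left side is $-\psi(-q)=\int_0^qF$. Differentiation gives Eq.~\eqref{eq:sd}, which is case (ii). \qed

\end{document}
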